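# Phase retrieval with one fine bipolar mask is asymptotically as accurate as denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a complex image, up to a global phase, from the Poisson photon counts of one coded diffraction pattern with a random $\pm1$ mask. We compare it with denoising, in which the complex image itself is observed in white Gaussian noise whose variance is the reciprocal of the dose. The images are assumed to have norms bounded above and below, to have small entropy relative to the dose, and to lie close to a fixed incoherent subspace, such as a wavelet space coarser than the mask by a polylogarithmic factor. We prove that, with high probability, one mask has the same Bayes risk as denoising for all priors on such images simultaneously, up to a factor $1+o(1)$ in the dose and an explicit remainder. For convex classes, the ratio of the two minimax risks tends to one, provided the denoising risk is small and dominates the approximation error and the reciprocal dose, all by polylogarithmic factors. This covers bounded images of bounded variation. On Sobolev-type ellipsoids, no quantum measurement of the same light is asymptotically better than one sufficiently fine mask, and a nearly linear time algorithm attains the optimal constant on average over the mask.

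*Keywords:* phase retrieval, coded diffraction pattern, bipolar mask, Poisson noise, denoising, minimax risk, quantum limit.

## 1. Introduction

Let $x\in\mathbb C^n$ be an image on the grid $\{0,\dots,M-1\}^d$, $n=M^d$. A *bipolar mask* is a known vector $\sigma$ of independent uniform signs. For any $M'\ge M$ and $m=M'^d$, the diffracted field is

$$Tx(k)=\sum_j\sigma_jx_j\chi_j(k),\qquad \chi_j(k)=e^{-2\pi\mathrm i\,j\cdot k/M'},\qquad k\in\mathbb Z_{M'}^d .$$

At dose $N$, the detector records independent counts

$$y_N(k)\sim\mathrm{Poisson}\big(N|Tx(k)|^2/m\big),\tag{PR}$$

whose expected total is $N\|x\|^2$.

Pang, Li, Wen and Shen [1] found numerically that a wavelet frame penalty recovers images from a single noisy pattern of this kind. They pointed to applications in which the radiation dose is the limiting resource. Their theory concerns convergence of the iteration and gives no bound on the reconstruction error. Their experiments raise two questions. How much accuracy is lost by recording only one phaseless pattern? Could more masks, or another instrument, make better use of the same dose?

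### *1.1. Existing Results for Phase Retrieval*

Recovery guarantees for coded diffraction patterns usually need a growing number of masks [2]. For PhaseLift, $O(\log n)$ masks suffice under standard moment conditions [3]. For one mask, Fannjiang [4] proved uniqueness under constraints on the object. The convolutional model of Qu et al. [5] gives efficient recovery in a known band-limited subspace with a Gaussian mask. Recently, Hu et al. [6] showed in optical experiments that one mask and an off-the-shelf denoiser suffice in practice.

Under Poisson noise, Huang, Li and Needell [7] obtained minimax rates, up to constants, for independent sub-Gaussian sampling vectors. Exact asymptotic errors are known for certain Gaussian or rotationally invariant designs with product priors [8]. In optics, Fisher information has been used to compare phase retrieval and random sensing with quantum limits [9, 10]. Such calculations suggest the constant found below, but they do not determine the risk under a nonlinear image prior.

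### *1.2. The Denoising Benchmark*

Wavelet, total variation and learned priors are best understood for the model

$$Y_N=x+N^{-1/2}Z,\tag{DN}$$

where $Z$ has independent standard complex Gaussian entries. Physically, (DN) is ideal heterodyne detection at dose $N$. It measures amplitude and phase with the help of an unlimited reference beam.

Le Cam theory reduces several nonparametric models to white noise [11]. In one dimension it requires smoothness above $1/2$, and it can fail otherwise [12]. That excludes images with edges. The Poisson results of [11] also need intensities bounded away from zero, which speckle patterns are not. We therefore compare quadratic risks directly, in the spirit of channel universality for low-rank matrix estimation [13].

### *1.3. Our Approach*

Our main result, Theorem 2, compares the Bayes risks of (PR) and (DN) for every prior on a class of images. The class must lie in a fixed spherical shell, have small entropy relative to the dose, and be well approximated by an incoherent subspace. No sparsity model or independence of coefficients is assumed. Corollaries 1 and 2 deduce that the two minimax risks are asymptotically equal, without computing either one. On ellipsoids, Theorem 3 shows that one mask is asymptotically optimal among all quantum measurements. Its lower bound rests on the classical optimality of heterodyne detection for Gaussian priors [14]; see [15] for a related result on pure quantum states.

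The proof has two main steps.

First, one bipolar mask makes the fields of *all* pairs of vectors in an incoherent subspace nearly jointly Gaussian across the detector (Theorem 1). Uniform approximations of this type were known for several Gaussian masks [16] and for independent rows [17]. We split a vector by the size of its entries, as in [18], and use the fact that different pieces meet independent signs.

Second, this property implies that, after localization, an extra unit of dose gives nearly the same information in (PR) as in (DN), whatever the current posterior is. We then exchange one kind of dose for the other continuously. Interpolation of mutual information is a familiar method [19]. Here it needs no formula for either endpoint.

We treat Poisson noise only, and the powers of the logarithm are large and not optimized. The estimator in Theorem 2 is not claimed to be efficient. We give a fast algorithm for ellipsoids only, and we do not analyze the algorithm of [1].

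### *1.4. Organization*

Section 2 collects standard tools. Section 3 states the comparison with denoising. Section 4 treats the quantum limit and the algorithm. Conclusions are in section 5, and all proofs are in section 6.

### *1.5. Notations*

We write $\langle x,z\rangle=\sum_jx_j\bar z_j$ and $\operatorname{dist}(x,z)=\min_{|\omega|=1}\|x-\omega z\|$. The symbols $G,G_1,G_2,\dots$ denote independent complex Gaussians with $\mathbb E|G|^2=1$. Integrals and norms on the detector refer to the uniform probability measure $\nu$. Thus $\|Tx\|_2=\|x\|$ and $\|Tx\|_\infty\le\sqrt n\|x\|$. The phase $a/|a|$ equals $1$ when $a=0$.

For a complex subspace $V$ of dimension at least two, $P$ is the orthogonal projection onto $V$. Its *coherence* is

$$\mu=\max\{\|v\|_\infty:\ v\in V,\ \|v\|=1\}.$$

A Haar space or a band-limited space of dimension $D$ has $\mu=\sqrt{D/n}$.

We fix $d$ and $\Lambda>1$. Unless stated otherwise, the constants $c,C,n_0$ depend only on these, and $n\ge n_0$.

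## 2. Preliminaries

### *2.1. Risks*

Let $K$ be a compact subset of $\{1\le\|x\|\le\Lambda\}$, and let $\pi$ be a prior on $K$. For a fixed mask, put

$$B_{\rm PR}(\pi,N)=\inf_z\mathbb E\operatorname{dist}(z(y_N),x)^2,\qquad B_{\rm DN}(\pi,N)=\inf_z\mathbb E\|z(Y_N)-x\|^2 .$$

Estimators may be randomized, and can be taken in the ball of radius $\Lambda$. The corresponding minimax risks over $K$ are $R_{\rm PR}(N)$ and $R_{\rm DN}(N)$. By the minimax theorem [20], each is the supremum of its Bayes risks over $\pi$.

In either model, an observation at dose $s+t$ can be split into conditionally independent observations at doses $s$ and $t$. In (PR) this is binomial thinning of the recorded counts, so it needs no second exposure.

### *2.2. Information identities*

Let $x$ be bounded, and let $U$ be side information with finitely many values. Suppose $U,Y_s,y_t$ are independent given $x$. Write $\mathbb E'$ for conditional expectation given all three, and put $p=|Tx|^2$. The function $J(s,t)=I(x;Y_s,y_t\mid U)$ is continuously differentiable, and

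$$\partial_sJ=\mathbb E\|x-\mathbb E'x\|^2,\qquad \partial_tJ=\mathbb E\int\big(p\log p-\mathbb E'p\,\log\mathbb E'p\big)\,d\nu.\tag{1}$$

These are the identities of Guo, Shamai and Verdú [21, 22]. The vector Poisson form follows by varying the dose at one pixel at a time, conditionally on all other observations.

Put $\operatorname{kl}(p,q)=p\log(p/q)-p+q$. Elementary calculus gives

$$(\sqrt p-\sqrt q)^2\le\operatorname{kl}(p,q)\le C(\sqrt p-\sqrt q)^2\big(1+\log_+(p/q)\big).\tag{2}$$

Also, $\operatorname{kl}(p,q)=2(\sqrt p-\sqrt q)^2(1+O(|p/q-1|))$ when $p/q$ is near one.

### *2.3. Concentration and covering*

Let $\sigma^{(j)}$ be $\sigma$ with its $j$th sign flipped. If a real function satisfies $\sum_j(F(\sigma)-F(\sigma^{(j)}))^2\le v$ for all $\sigma$, then [23, Theorem 5.3]

$$\mathbb P(|F-\mathbb EF|>r)\le2e^{-r^2/v}.\tag{3}$$

A standard Gaussian vector $g$ in $V$ has $\mathbb E\|g\|_\infty\le C\mu\sqrt{\log n}$. Hence, by the dual Sudakov inequality [24], the Euclidean unit ball of $V$ has an $r$-net in $\ell_\infty$ of cardinality at most

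$$\exp(C\mu^2r^{-2}\log n).\tag{4}$$

## 3. Comparison of one mask with denoising

### *3.1. Uniformly Gaussian speckle*

We call the mask *$\eta$-Gaussian on $V$* if, for every orthonormal pair $u,v\in V$, the random vector $(Tu,Tv)$ under $\nu$ can be coupled with $(G_1,G_2)$ so that

$$\mathbb E\big(|Tu-G_1|^2+|Tv-G_2|^2\big)\le\eta^2 .$$

**Theorem 1.** *Let $V$ be a fixed subspace with $\beta:=(\mu^2\log^3n)^{1/4}\le1/4$. With probability at least $1-n^{-1/\beta}$, the mask is $C\beta^{1/12}$-Gaussian on $V$.*

The proof is given in subsection 6.1.

### *3.2. Bayes and minimax risks*

Set $A=1000$.

**Assumption 1.** *We have $N\ge1$ and $0<\epsilon\le1/\log(n+N)$. The subspace $V$ is chosen before the mask, and $\mu\le\epsilon^A$.*

With $\epsilon=1/\log(n+N)$, this allows $V$ to have dimension $n/\mathrm{polylog}(n+N)$. Call the mask *good* if it is $\epsilon^{40}$-Gaussian on $V$. By Theorem 1, the mask is good with probability at least $1-n^{-1/\epsilon}$.

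Let $H(K,r)$ be the logarithm of the smallest cardinality of a Euclidean $r$-net in $K$, and put

$$\rho^2=\frac1N+\max_{x\in K}\|x-Px\|^2 .$$

**Theorem 2.** *Suppose Assumption 1 holds and the mask is good. Let $K\subset\{1\le\|x\|\le\Lambda\}$ be any compact set with $H(K,\epsilon^A)\le\epsilon^AN$. For every prior $\pi$ on $K$,*

$$B_{\rm PR}(\pi,(1+\epsilon)N)\le B_{\rm DN}(\pi,N)+\epsilon^2\bar B+\epsilon^{-A}\rho^2,\tag{5}$$

$$B_{\rm DN}(\pi,(1+\epsilon)N)\le B_{\rm PR}(\pi,N)+\epsilon^2\bar B+\epsilon^{-A}\rho^2,\tag{6}$$

*where $\bar B=N^{-1}\int_0^NB_{\rm DN}(\pi,t)\,dt$. The same inequalities hold for the minimax risks, with $\bar R=N^{-1}\int_0^NR_{\rm DN}(t)\,dt$ in place of $\bar B$.*

The proof is given in subsections 6.2 and 6.3. The class and the prior may be chosen after the mask has been drawn.

For convex classes, and more generally for classes that are star-shaped about one of their points, the statement simplifies.

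**Corollary 1.** *Suppose Assumption 1 holds and the mask is good. Let $K\subset\{1\le\|x\|\le\Lambda\}$ be compact and star-shaped, with $\epsilon^{-2A}\rho^2\le R_{\rm DN}(N)\le\epsilon^{4A}$. Then*

$$\Big|\frac{R_{\rm PR}(N)}{R_{\rm DN}(N)}-1\Big|\le C\epsilon .$$

For an example with edges, let $d=2$ and let $M$ be a power of two. Identify $x$ with the function $f$ on $[0,1]^2$ that equals $\sqrt n\,x_j$ on pixel $j$.

**Corollary 2.** *Fix $L>0$, and let $K=\{|f|\le2,\ \mathrm{TV}(f)\le L,\ \operatorname{Re}\int f\ge1\}$. Let $N\to\infty$ with $N\log^{7A}N\le n\le N^{10}$. With probability tending to one over the mask,*

$$R_{\rm PR}(N)=\big(1+O(1/\log N)\big)R_{\rm DN}(N).$$

**Remark.** Some restriction on resolution is necessary. Unit spikes at two different pixels produce identically distributed counts under every bipolar mask.

**Remark.** The proof of Theorem 2 uses only that $T$ is an isometry, that $\|Tx\|_\infty\le\sqrt n\|x\|$, and the coupling property. All three survive when the dose is divided among several good masks. In the setting of Corollary 1, extra good masks therefore change the minimax risk only by a factor $1+O(\epsilon)$.

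## 4. The quantum limit and a fast algorithm

### *4.1. Measurement set-up*

The light leaving the object is the coherent state $\Psi_x$ of amplitude $\sqrt N x$. The vector $e^{N\|x\|^2/2}\Psi_x$ is an entire function of $x$. A quantum measurement with countably many outcomes $o$ and positive operators $E_o$ has outcome probabilities $\|E_o^{1/2}\Psi_x\|^2$. These have the form

$$\mathbb P(o\mid x)=e^{-N\|x\|^2}\sum_l|F_{o,l}(x)|^2,\qquad F_{o,l}\ \text{entire}.\tag{7}$$

A general measurement followed by an estimator reduces to this case, with arbitrarily small loss, by rounding the estimate to a grid.

Let $R_{\rm Q}(N)$ be the infimum, over all experiments (7), of the minimax risk for the loss $\operatorname{dist}^2$. It covers reference beams, adaptive optics after the object, and joint measurements of all the photons. Model (PR) has the form (7), so $R_{\rm Q}\le R_{\rm PR}$.

Let $\phi_0,\dots,\phi_{n-1}$ be the Haar or Fourier basis, ordered from coarse to fine. Its first $D$ vectors span a space of coherence at most $C\sqrt{D/n}$. For fixed $\alpha,L>0$, consider

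$$K=\Big\{x:\ 1\le\|x\|\le\Lambda,\ \ \sum_ii^{2\alpha}|\langle x,\phi_i\rangle|^2\le L^2\Big\}.\tag{8}$$

Pinsker's filter [25] is $W\phi_i=\lambda_i\phi_i$, where $\lambda_i=(1-(i/\kappa)^\alpha)_+$ and $\kappa$ solves $\kappa^\alpha\sum_ii^\alpha\lambda_i=NL^2$. Its risk bound is

$$R_*=\frac1N\sum_i\lambda_i=(1+o(1))\big((2\alpha+1)L^2\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{(\alpha+1)N}\Big)^{\frac{2\alpha}{2\alpha+1}} .$$

### *4.2. Algorithm and optimality*

Put $\epsilon=1/\log(n+N)$, $\delta=\epsilon^{40}$ and $\tau=\delta^{1/6}$. Let $V_0$ and $V$ be spanned by the first $D_0=\lceil(L/\delta^2)^{1/\alpha}\rceil$ and $D=\lfloor n\epsilon^{C_1}\rfloor$ basis vectors, where $C_1=C_1(\alpha)$ is large. For counts at dose $t$, write $\hat p=my_t/t$.

The algorithm combines a spectral start, as in [26], with truncated Fisher scoring and denoising.

**Algorithm 1.**

1. Thin the counts into one part of dose $\epsilon N$, then $\lceil1/\epsilon\rceil$ parts of dose $\epsilon^2N$, and a last part of dose $(1-3\epsilon)N$.
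2. From the first part, form the Hermitian form $v\mapsto\int\hat p\,(|Tv|^2-\|v\|^2)\,d\nu$ on $V_0$. Let $z_0z_0^*$ be its best positive semidefinite approximation of rank at most one. Set $u=z_0$. Let $\Pi$ be the projection onto the convex set $\Sigma=\{z:\|z-z_0\|\le\delta,\ \operatorname{Im}\langle z,z_0\rangle=0\}$.
3. For each remaining part in order, set $\hat u=u/\|u\|$ and $\psi=\mathbf 1\{\tau\le|Tu|\le2/\epsilon\}/\overline{Tu}$, and update
$$g=PT^*\big[\psi\,(\hat p-|Tu|^2)\big],\qquad u\leftarrow\Pi\, W\big(u+(I-\tfrac12\hat u\hat u^*)g\big).$$
4. Return the projection of $u$ onto the ball of radius $\Lambda$. Return $0$ if $u$ ever vanishes.

**Theorem 3.** *Let $K$ be the class* (8)*. There is $C_2=C_2(\alpha)$ such that the following hold as $N\to\infty$, with $N^{1/(2\alpha+1)}\log^{C_2}N\le n\le N^{10}$ and $m\le2^dn$.*

*(i) $R_{\rm Q}(N)=(1+o(1))R_*$. With probability tending to one over the mask, $R_{\rm PR}(N)=(1+o(1))R_*$ as well.*

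*(ii) Algorithm 1 uses $n\,\mathrm{polylog}(N)$ arithmetic operations and binomial draws. Its output $z$ satisfies $\sup_{x\in K}\mathbb E\operatorname{dist}(z,x)^2\le(1+o(1))R_*$, where the expectation includes the mask.*

The proof is given in subsection 6.5. The required number of mask pixels exceeds the number $\kappa\asymp N^{1/(2\alpha+1)}$ of estimated coefficients only by a polylogarithmic factor.

## 5. Conclusions

Under the norm, resolution and entropy conditions above, the best accuracy obtainable from one bipolar mask is, to first order, the best accuracy obtainable by denoising. This gives a statistical explanation for the success of single-mask experiments with image priors. On ellipsoids, no other measurement of the same light improves the leading constant. Efficient attainment for general priors, and the effect of detector read-out noise, are not settled here.

## 6. Proofs

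### *6.1. Proof of Theorem 1*

Put $\Phi(v)=\int e^{\mathrm i\operatorname{Re}Tv}d\nu$. We first show that, with the stated probability,

$$|\Phi(v)-e^{-\|v\|^2/4}|\le C\beta(1+\|v\|)^4\qquad\text{for all }v\in V.\tag{9}$$

Since $\mu\ge n^{-1/2}$, we have $\beta\ge n^{-1/4}$, so (9) is trivial for $\|v\|>n$. It suffices to bound the error at $tv$ by $C\beta t^4$, for $\|v\|\le1$ and $t\in\{1,\dots,n\}$.

*Step 1: disjoint pieces.* Let $a_\ell=2^{-\ell}\mu$. For $1\le\ell\le\lceil\log_2n\rceil$, fix a $\beta a_\ell$-net as in (4). Its logarithmic cardinality is at most $C4^\ell\beta^{-2}\log n$.

Given $v$, choose net points $z_\ell$ with $\|v-z_\ell\|_\infty\le\beta a_\ell$. Let $\Omega_\ell$ consist of those $j$ for which $\ell$ is the first index with $|z_{\ell,j}|\ge a_\ell$. Put $w_\ell=z_\ell\mathbf 1_{\Omega_\ell}$.

On $\Omega_\ell$ we have $(1-\beta)a_\ell\le|v_j|\le2(1+\beta)a_\ell$. Hence $\|w_\ell\|_\infty\le3a_\ell$, and $|w_{\ell,j}-v_j|\le2\beta|v_j|$ there. Outside all the $\Omega_\ell$, we have $|v_j|\le2/n$. Therefore

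$$\Big\|v-\sum_\ell w_\ell\Big\|\le4\beta,\qquad\|w_\ell\|\le2.\tag{10}$$

The pair $(u,w)=(w_1+\dots+w_{\ell-1},w_\ell)$ is determined by $z_1,\dots,z_\ell$. It therefore ranges over a deterministic family of at most $\exp(C4^\ell\beta^{-2}\log n)$ pairs.

*Step 2: adding one piece.* Fix such a pair, and condition on the signs outside the support of $w$. This fixes $Tu$. Put $g=e^{\mathrm it\operatorname{Re}T(u+w)}$ and $F=\int g\,d\nu$. Flipping a remaining sign $\sigma_j$ changes $F$ by at most

$$t|w_j|\Big(\Big|\int g\chi_j\,d\nu\Big|+\Big|\int g\bar\chi_j\,d\nu\Big|\Big)+2t^2|w_j|^2 .$$

By Bessel's inequality, the sum of the squared changes is at most $Ct^4a_\ell^2$. Apply (3) to the real and imaginary parts, and take a union bound over $\ell$, the pairs and $t$. With probability at least $1-n^{-1/\beta}$, all of them satisfy

$$|F-\mathbb EF|\le Ct^2a_\ell2^\ell\beta^{-1}\sqrt{\log n}=Ct^2\beta/\log n .$$

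Here the conditional mean is

$$\mathbb EF=\int e^{\mathrm it\operatorname{Re}Tu}\prod_j\cos\big(t\operatorname{Re}(w_j\chi_j)\big)\,d\nu .$$

We use $|\cos s-e^{-s^2/2}|\le Cs^4$ and

$$\sum_j\big(\operatorname{Re}(w_j\chi_j)\big)^2=\tfrac12\|w\|^2+\tfrac12\operatorname{Re}\sum_jw_j^2\chi_{2j}.$$

The map $j\mapsto2j$ is at most $2^d$-to-one, so the last sum has $L^2$ norm at most $Ca_\ell$. It follows that

$$\big|\Phi(t(u+w))-\Phi(tu)e^{-t^2\|w\|^2/4}\big|\le Ct^4(\beta/\log n+a_\ell).$$

Now telescope over $\ell$, using the orthogonality of the $w_\ell$ and $\sum a_\ell\le\mu\le\beta$. Both $\Phi$ and $e^{-\|\cdot\|^2/4}$ are 1-Lipschitz, so (10) gives (9).

*Step 3: coupling.* Let $u,v\in V$ be orthonormal. By (9), the characteristic functions of $(Tu,Tv)$ and $(G_1,G_2)$ on $\mathbb R^4$ differ by at most $C\beta(1+|\xi|)^4$. Add to each vector an independent copy of $s(G_1,G_2)$, where $0<s\le1$. Call the resulting densities $p$ and $q$. Fourier inversion gives $\|p-q\|_\infty\le C\beta s^{-8}$.

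The two second moments agree exactly, because $T$ is an isometry. A coupling that leaves the common mass in place therefore has quadratic cost at most

$$2\int|z|^2|p-q|=4\int|z|^2(q-p)_+\le4\|p-q\|_\infty^{1/2}\int|z|^2\sqrt q\le C\beta^{1/2}s^{-4}.$$

Thus the original laws are at quadratic Wasserstein distance at most $C(s+\beta^{1/4}s^{-2})$. Take $s=\beta^{1/12}$. ∎

### *6.2. Local comparison*

In this subsection and the next, the hypotheses of Theorem 2 hold and $\delta=\epsilon^{40}$. All risks are at most $\Lambda^2$, so we may assume $\rho^2\le\Lambda^2\epsilon^A$. In particular,

$$N^{-1/2}\le\rho\le\delta^2,\qquad N\ge c\epsilon^{-A}.$$

**Lemma 1.** *Let $\|u\|\ge1/2$ and $\|u-Pu\|\le\delta$. Put $\hat u=u/\|u\|$ and $\omega=Tu/|Tu|$. For $v,v'\in V$, the following hold.*

*(a) $\nu(|Tu|\le\tau)\le C\tau^2$ for $\tau\ge\delta^{1/2}$.*

*(b) $\int_E|Tv|^2d\nu\le C(\nu(E)^{1/2}+\delta^2)\|v\|^2$ for every set $E$.*

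*(c) $\big|\int\bar\omega^2\,Tv\,Tv'\,d\nu-\langle v,\hat u\rangle\langle v',\hat u\rangle\big|\le C\delta^{1/2}\|v\|\|v'\|$.*

*(d) $\big\||Tv|^2-|Tv'|^2\big\|_1\ge c(\|v\|+\|v'\|)\operatorname{dist}(v,v')$, and $\big\||Tv|-|Tv'|\big\|_2\ge c\operatorname{dist}(v,v')$.*

Proof. Take $\|v\|=1$. Write $v=\theta e+\theta'e'$, where $e=Pu/\|Pu\|$ and $e'\in V$ are orthonormal. Since $\|e-\hat u\|\le C\delta$, we can couple $(T\hat u,Tv)$ with $(G_1,\theta G_1+\theta'G_2)$ with $L^2$ error $C\delta$. Chebyshev's inequality bounds the probability in (a) by $C\tau^2+C\delta^2/\tau^2$. Cauchy–Schwarz and $\mathbb E|G|^4=2$ give (b).

Let $\omega_1=G_1/|G_1|$. Then $|\omega-\omega_1|\le\min\{2,\,2|T\hat u-G_1|/|G_1|\}$. Splitting at $|G_1|=\delta^{1/2}$ gives $\mathbb E|\omega-\omega_1|^2\le C\delta$. Hence

$$\int\bar\omega^2(Tv)^2d\nu=\mathbb E\,\bar\omega_1^2(\theta G_1+\theta'G_2)^2+O(\delta^{1/2})=\theta^2+O(\delta^{1/2}).$$

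Polarization proves (c).

For (d), write $vv^*-v'v'^*=b_1e_1e_1^*-b_2e_2e_2^*$, with $b_1,b_2\ge0$ and orthonormal $e_1,e_2\in V$. The $L^1$ norm in (d) is at least

$$\mathbb E\big|b_1|G_1|^2-b_2|G_2|^2\big|-2\delta(b_1+b_2)\ge c(b_1+b_2).$$

Moreover,

$$(b_1+b_2)^2=(\|v\|^2+\|v'\|^2)^2-4|\langle v,v'\rangle|^2\ge(\|v\|^2+\|v'\|^2)\operatorname{dist}(v,v')^2.\tag{11}$$

This proves the first inequality. The second follows by Cauchy–Schwarz. ∎

The two experiments differ along the image itself: photon counting ignores the global phase and is more sensitive to the norm. We remove both directions by working in a *cell*, meaning a convex set

$$\{x:\ \|x-z_0\|\le\delta,\ \ |\langle x-z_0,z_0\rangle|\le\rho\|z_0\|,\ \ \|x-Px\|\le\rho\},\qquad\|z_0\|\ge3/4 .$$

Put $b=\epsilon^{-11}\rho^2$.

**Lemma 2.** *Let $x$ have any distribution on a cell. Put $\bar x=\mathbb Ex$, $\mathcal V=\mathbb E\|x-\bar x\|^2$, $p=|Tx|^2$ and $\bar p=\mathbb Ep$. Then*

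$$\Big|\int(\mathbb E\,p\log p-\bar p\log\bar p)\,d\nu-\mathcal V\Big|\le\epsilon^8\mathcal V+b,\qquad\big\|\sqrt{\bar p}-|T\bar x|\big\|_2^2\le\epsilon^8\mathcal V+b .$$

Proof. Put $h=x-\bar x$, $a=T\bar x$, $\omega=a/|a|$, $\zeta=Th$ and $q=|a|^2+\rho^2$. Then $\bar p=|a|^2+\mathbb E|\zeta|^2$, and

$$\mathbb E\,p\log p-\bar p\log\bar p=\mathbb E\operatorname{kl}(p,q)-\operatorname{kl}(\bar p,q),\qquad0\le\operatorname{kl}(\bar p,q)\le\mathbb E\operatorname{kl}(|a|^2+|\zeta|^2,q).\tag{12}$$

The last inequality is Jensen's. For fixed $h$, define

$$\Delta=\big|\operatorname{kl}(p,q)-2(\operatorname{Re}\bar\omega\zeta)^2\big|+\operatorname{kl}(|a|^2+|\zeta|^2,q),\qquad E=\{|a|\le\delta^{1/4}\}\cup\{|\zeta|\ge\delta^{1/2}\}.$$

We have $\|h\|\le2\delta$ and $\|h-Ph\|\le2\rho$. Lemma 1(a), Chebyshev's inequality and Lemma 1(b) give

$$\nu(E)\le C\delta^{1/2},\qquad\int_E|\zeta|^2d\nu\le C(\delta^{1/4}\|h\|^2+\rho^2).$$

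Off $E$, we have $|\zeta|+\rho\le2\delta^{1/4}|a|$. There, both $\sqrt p-\sqrt q-\operatorname{Re}\bar\omega\zeta$ and $\sqrt{|a|^2+|\zeta|^2}-\sqrt q$ are $O(\delta^{1/4}(|\zeta|+\rho))$. The expansion of $\operatorname{kl}$ gives $\Delta\le C\delta^{1/4}(|\zeta|^2+\rho^2)$.

On $E$, we use (2). The ratios $p/q$ and $(|a|^2+|\zeta|^2)/q$ are at most $(1+|\zeta|/\rho)^2\le4nN$. Hence $\Delta\le C\epsilon^{-1}(|\zeta|^2+\rho^2)$. Altogether,

$$\mathbb E\int\Delta\,d\nu\le C(\epsilon^9\mathcal V+\epsilon^{-1}\rho^2).\tag{13}$$

The definition of a cell gives $|\langle h,\bar x\rangle|/\|\bar x\|\le C(\rho+\delta\|h\|)$. Applying Lemma 1(c) to $Ph$, we obtain

$$2\int(\operatorname{Re}\bar\omega\zeta)^2d\nu=\|h\|^2+\operatorname{Re}\int\bar\omega^2\zeta^2d\nu=\|h\|^2+O(\delta^{1/2}\|h\|^2+\rho\|h\|+\rho^2).$$

Since $\rho\|h\|\le\epsilon^{10}\|h\|^2+\epsilon^{-10}\rho^2$, the first claim follows from (12) and (13). The second follows from (2), (12), (13) and $|\sqrt q-|a||\le\rho$. ∎

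**Lemma 3.** *In the setting of subsection 2.2, suppose that $x$ lies in a cell determined by $U$. Let $f_{\rm DN}(t)$ and $f_{\rm PR}(t)$ be the minimum values of $\mathbb E\|z-x\|^2$ given $(U,Y_t)$ and $(U,y_t)$, respectively. Put $N'=(1+\epsilon/4)N$. Then*

$$\max\{f_{\rm PR}(N')-f_{\rm DN}(N),\ f_{\rm DN}(N')-f_{\rm PR}(N)\}\le\frac{C\epsilon^7}N\int_0^Nf_{\rm DN}(t)\,dt+\frac{Cb}\epsilon .$$

Proof. Every posterior given $(U,Y_s,y_t)$ is supported in a cell. By (1) and Lemma 2,

$$|\partial_tJ-\partial_sJ|\le\epsilon^8\partial_sJ+b.\tag{14}$$

Let $F_{\rm DN}(t)$ and $F_{\rm PR}(t)$ be the integrals of $f_{\rm DN}$ and $f_{\rm PR}$ over $[0,t]$. Thus $F_{\rm DN}(t)=J(t,0)$.

Integrate (14) along the segment from $(t,0)$ to $(0,t)$. On this segment $\partial_sJ(s,t-s)\le f_{\rm DN}(s)$, so

$$|J(0,t)-F_{\rm DN}(t)|\le\epsilon^8F_{\rm DN}(t)+bt .$$

Integrating (14) along the axis $s=0$, where $\partial_sJ=f_{\rm PR}$, gives

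$$|J(0,t)-F_{\rm PR}(t)|\le\epsilon^8F_{\rm PR}(t)+bt .$$

Hence $|F_{\rm PR}(t)-F_{\rm DN}(t)|\le4\epsilon^8F_{\rm DN}(t)+4bt$. Apply this at $t=N$ and $t=N'$, subtract, and divide by $N'-N$. Both $f_{\rm PR}$ and $f_{\rm DN}$ are nonincreasing, and $F_{\rm DN}(N')\le2F_{\rm DN}(N)$. The claim follows. ∎

**Lemma 4.** *Let $\|z_0\|\ge3/4$ and $0<\gamma\le1/20$. Each $z$ determines a vector $\tilde z$ with $\|\tilde z-z_0\|\le2\gamma$ such that*

$$\|\tilde z-x\|^2\le(1+C\gamma^2)\operatorname{dist}(z,x)^2+Cr^2$$

*whenever $\|x-z_0\|\le\gamma$ and $|\langle x-z_0,z_0\rangle|\le r\|z_0\|$.*

Proof. If $\operatorname{dist}(z,z_0)>2\gamma$, take $\tilde z=z_0$. Then $\|\tilde z-x\|\le\gamma\le\operatorname{dist}(z,x)$.

Otherwise, rotate $z$ so that $\langle\tilde z,z_0\rangle>0$, and put $\theta=\langle\tilde z,x\rangle$. Then $\operatorname{Re}\theta\ge\|z_0\|^2/2$, and

$$|\operatorname{Im}\theta|=\big|\operatorname{Im}\langle\tilde z-x,x-z_0\rangle-\operatorname{Im}\langle x,z_0\rangle\big|\le\gamma\|\tilde z-x\|+r\|z_0\|.$$

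Therefore

$$\|\tilde z-x\|^2-\operatorname{dist}(z,x)^2=2(|\theta|-\operatorname{Re}\theta)\le\frac{(\operatorname{Im}\theta)^2}{\operatorname{Re}\theta}\le8\gamma^2\|\tilde z-x\|^2+4r^2 .\qquad∎$$

### *6.3. Proof of Theorem 2*

*Step 1: a pilot estimate.* Let $\mathcal N\subset K$ be an $\epsilon^A$-net with $\log|\mathcal N|\le\epsilon^AN$. We claim that, in either model, the dose $t_0=\epsilon N/4$ gives an estimate $\hat x\in\mathcal N$ with

$$\mathbb P\big(\operatorname{dist}(\hat x,x)>\delta/2\big)\le1/N\qquad\text{for all }x\in K.\tag{15}$$

In (DN), take the net point nearest to the observation. A net point farther than $\delta/2$ from $x$ beats the net point closest to $x$ with probability at most $e^{-ct_0\delta^2}$. A union bound gives (15).

In (PR), we use the minimum distance method of Yatracos [27]. Consider the sets $E=\{|Ta|>|Ta'|\}$ with $a,a'\in\mathcal N$. Put $\hat p=my_{t_0}/t_0$, and let $\hat x\in\mathcal N$ minimize $\max_E|\int_E(\hat p-|T\hat x|^2)d\nu|$. By the Poisson tail bound, $|\int_E(\hat p-|Tx|^2)d\nu|\le\delta^2$ for all these sets, except with probability

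$$2|\mathcal N|^2e^{-ct_0\delta^4}\le1/N .$$

On this event, the net point $a$ closest to $x$ has discrepancy at most $C\delta^2$, and so does $\hat x$. The two sets associated with $a$ and $\hat x$ give $\||Ta|^2-|T\hat x|^2\|_1\le C\delta^2$. Apply Lemma 1(d) to $Pa$ and $P\hat x$, and use $\rho\le\delta^2$. This yields $\operatorname{dist}(\hat x,x)\le C\delta^2$, proving (15).

*Step 2: reduction to cells.* Draw $x$ from $\pi$, form $\hat x$ in one of the models, and condition on $\operatorname{dist}(\hat x,x)\le\delta/2$. This changes the risk of any estimator in the ball of radius $\Lambda$ by $O(1/N)$. It does not change the law of further observations given $x$. All expectations below refer to this conditioned law.

Put $e=\hat x/\|\hat x\|$. Let $S$ be the point of $N^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)$ nearest to $\langle x,e\rangle$, and let $U=(\hat x,S)$. Then $x$ lies in the cell with center $Se$, so Lemma 3 applies. Side information cannot increase a Bayes risk, so

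$$f_{\rm DN}(t)\le B_{\rm DN}(\pi,t)+C/N\qquad\text{for all }t.\tag{16}$$

The variable $S$ is not observed. However, it takes at most $CN$ values, so its entropy is at most $C/\epsilon$. This will let us remove it.

*Step 3: proof of* (5). Use the pilot from (PR). Lemma 3 and (16) give

$$f_{\rm PR}(N')\le B_{\rm DN}(\pi,N)+C\epsilon^7\bar B+Cb/\epsilon.\tag{17}$$

Put $\bar p_t=\mathbb E[|Tx|^2\mid U,y_t]$ and $\tilde p_t=\mathbb E[|Tx|^2\mid\hat x,y_t]$. By the chain rule, $I(S;y_t\mid\hat x)=I(x;y_t\mid\hat x)-I(x;y_t\mid U)$. Hence (1) gives

$$\frac d{dt}I(S;y_t\mid\hat x)=\mathbb E\int\operatorname{kl}(\bar p_t,\tilde p_t)\,d\nu\ge\mathbb E\big\|\sqrt{\bar p_t}-\sqrt{\tilde p_t}\big\|_2^2 .$$

This mutual information lies between $0$ and $C/\epsilon$. For some deterministic $t\in[N',N'+\epsilon N/4]$, the right side is therefore at most $C/(\epsilon^2N)\le b$.

Let $z\in V$ minimize $\||Tz|-\sqrt{\tilde p_t}\|_2$. This estimator uses only $\hat x$ and $y_t$, whose total dose is less than $(1+\epsilon)N$. Put $\bar x=\mathbb E[x\mid U,y_t]$. Lemma 1(d) and minimality give

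$$c\operatorname{dist}(z,P\bar x)\le2\big\||TP\bar x|-\sqrt{\tilde p_t}\big\|_2 .$$

By the second claim of Lemma 2, $\mathbb E\operatorname{dist}(z,\bar x)^2\le C(\epsilon^8f_{\rm PR}(t)+b)$. Consequently,

$$\mathbb E\operatorname{dist}(z,x)^2\le(1+\epsilon^4)f_{\rm PR}(t)+2\epsilon^{-4}\,\mathbb E\operatorname{dist}(z,\bar x)^2\le(1+C\epsilon^4)f_{\rm PR}(N')+C\epsilon^{-4}b .$$

Project $z$ onto the ball of radius $\Lambda$, and remove the conditioning. Now (17) and $B_{\rm DN}(\pi,N)\le\bar B$ prove (5).

*Step 4: proof of* (6). We may assume $B_{\rm PR}(\pi,N)\le B_{\rm DN}(\pi,N)\le\bar B$, since otherwise (6) is trivial. Use the pilot from (DN). Lemma 4, with center $Se$, $\gamma=\delta$ and $r=\rho$, gives

$$f_{\rm PR}(N)\le(1+C\delta^2)B_{\rm PR}(\pi,N)+C\rho^2 .$$

By Lemma 3 and (16),

$$f_{\rm DN}(N')\le B_{\rm PR}(\pi,N)+C\epsilon^7\bar B+Cb/\epsilon .$$

As before, (1) gives

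$$\frac d{dt}I(S;Y_t\mid\hat x)=\mathbb E\big\|x-\mathbb E[x\mid\hat x,Y_t]\big\|^2-f_{\rm DN}(t),$$

and this is at most $b$ for some $t\in[N',N'+\epsilon N/4]$. The estimator $\mathbb E[x\mid\hat x,Y_t]$ proves (6).

Taking suprema over $\pi$ gives the minimax statements. ∎

### *6.4. Proofs of Corollaries 1 and 2*

For Corollary 1, let $K$ be star-shaped about $x_0$. For $s\le t$, the set $x_0+\sqrt{s/t}\,(K-x_0)$ lies in $K$. Its minimax denoising risk at dose $t$ is $(s/t)R_{\rm DN}(s)$. Thus $tR_{\rm DN}(t)$ is nondecreasing.

Write $R=R_{\rm DN}(N)$, and note that $NR\ge1$. For $t\le N$ we have $R_{\rm DN}(t)\le\min\{\Lambda^2,NR/t\}$. Hence $\bar R\le CR/\epsilon$.

Next, take a maximal $\epsilon^A$-separated subset of $K$, and put $t=16NR\epsilon^{-2A}$. Then $1\le t\le16\epsilon^{2A}N$ and $R_{\rm DN}(t)\le\epsilon^{2A}/16$. A point of this subset can therefore be identified from $Y_t$ with error probability at most $1/2$. Since $I(x;Y_t)\le\Lambda^2t$, Fano's inequality gives $H(K,\epsilon^A)\le C\epsilon^{2A}N$.

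So Theorem 2 applies at the doses $N/(1+\epsilon)$ and $N$, with remainders at most $C\epsilon R$. Monotonicity of $tR_{\rm DN}(t)$ gives

$$R/(1+\epsilon)-C\epsilon R\le R_{\rm PR}(N)\le(1+\epsilon)R+C\epsilon R .$$

For Corollary 2, constants may depend on $L$. The class is convex, with $1\le\|x\|\le2$. For the Haar space of dimension $D$, the Poincaré inequality on dyadic squares gives

$$\|f-Pf\|_2^2\le4\|f-Pf\|_1\le CD^{-1/2}.$$

Projecting the data onto a Haar space of dimension comparable to $N^{2/3}$ shows that $R_{\rm DN}(N)\le CN^{-1/3}$.

For a lower bound, take $D'\asymp\sqrt N$ dyadic squares, and let $f=3/2\pm cD'^{-1/2}$ on them, with independent signs. These functions lie in $K$. Each coefficient is perturbed by an amount of order $N^{-1/2}$, and so has Bayes risk at least $c/N$. Thus $R_{\rm DN}(N)\ge cN^{-1/2}$.

Finally, take $\epsilon=1/\log(n+N)$, and let $V$ be the largest Haar space of dimension at most $\epsilon^{2A}n$. The hypotheses of Corollary 1 hold for large $N$. ∎

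### *6.5. Proof of Theorem 3*

Constants may now depend on $\alpha$ and $L$. The equation for $\kappa$ gives, for $x\in K$,

$$\|Wx-x\|^2+\frac1N\sum_i\lambda_i^2\le L^2\kappa^{-2\alpha}+\frac1N\sum_i\lambda_i^2=R_*.\tag{18}$$

Put $\eta=\delta^2(\epsilon/\sqrt{D_0})^3$. Choose $C_1$ so large that Assumption 1 holds and Theorem 1 makes the mask $\eta$-Gaussian on $V$ with probability $1-O(1/N)$. Then choose $C_2$ so large that $D\ge\max\{\kappa,D_0\}$ and

$$\epsilon^{-A}\rho^2\le\epsilon^{-A}(N^{-1}+L^2D^{-2\alpha})=o(R_*).$$

*(i) Upper bound.* The entropy $H(K,\epsilon^A)$ is polylogarithmic in $N$. Inequality (18), applied at each dose, gives $R_{\rm DN}(N)\le R_*$ and $\bar R\le CR_*$. Theorem 2 at dose $N/(1+\epsilon)$ now gives $R_{\rm Q}(N)\le R_{\rm PR}(N)\le(1+o(1))R_*$ for every good mask.

*Lower bound.* Fix a small $\gamma>0$, and use the prior

$$x=\phi_0+\sum_{1\le i<\kappa}\sqrt{s_i}\,G_i\phi_i,\qquad s_i=\frac{1-\gamma}N\big((\kappa/i)^\alpha-1\big).$$

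In an experiment (7), condition on the outcome and on all coefficients except the $i$th. The density of that coefficient is proportional to $e^{-q|\xi|^2}\sum_l|F_l(\xi)|^2$, where $q=N+1/s_i$ and the $F_l$ are entire.

This form is preserved by translations of $\xi$. Monomials are orthogonal for radial weights, and the mean of $|\xi|^2$ under the weight $|\xi|^{2j}e^{-q|\xi|^2}$ is $(j+1)/q$. So the second moment about any point is at least $1/q$. Every estimator $\tilde z$ therefore satisfies

$$\mathbb E\|\tilde z-x\|^2\ge\sum_{1\le i<\kappa}\frac{s_i}{1+Ns_i}\ge(1-\gamma)(R_*-1/N).\tag{19}$$

We have $\sum i^{2\alpha}s_i=(1-\gamma)L^2$, $\max_i i^{2\alpha}s_i\le C/\kappa$, and $\sum s_i\le C\kappa^{-\alpha}$. By Bernstein's inequality, $x\in K$ and $\|x-\phi_0\|\le\gamma$, except on an event whose probability decays faster than any power of $N$.

Given any estimator $z$, form $\tilde z$ by Lemma 4, with $z_0=\phi_0$ and $r=0$. It is bounded, so the exceptional event contributes $o(1/N)$ to (19). Hence

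$$(1+C\gamma^2)R_{\rm Q}(N)\ge(1-\gamma)R_*-O(1/N).$$

Let $N\to\infty$, and then $\gamma\to0$. This proves (i).

*(ii) Initialization.* Fix $x\in K$. By Hoeffding's inequality, $\|Tx\|_\infty$ and all $\|T\phi_i\|_\infty$ are at most $1/\epsilon$, with probability $1-O(1/N)$. Fix an $\eta$-Gaussian mask with this property.

A unit vector $v\in V_0$ has $\|Tv\|_\infty\le\sqrt{D_0}/\epsilon$. Comparing fourth moments through the coupling gives

$$\int|Tx|^2(|Tv|^2-1)\,d\nu=|\langle x,v\rangle|^2+O\big((\eta+\rho)(\sqrt{D_0}/\epsilon)^3\big)=|\langle x,v\rangle|^2+O(\delta^2).$$

The entries of the matrix in step 2 have variances at most $\mathrm{polylog}(N)/N$. By Chebyshev's inequality, the matrix is within $\delta^2$ of its mean, except with probability $\mathrm{polylog}(N)/N=o(R_*)$.

The image $x$ is within $\delta^2$ of $V_0$. Hence (11) gives $\operatorname{dist}(z_0,x)\le C\delta^2\le\delta$. Condition on such a $z_0$, and rotate $x$ so that $x\in\Sigma$. The rotation preserves $K$. All iterates lie in $\Sigma\cap V$.

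*One update.* Put $h=x-u$, $a=Tu$, $\omega=a/|a|$ and $\zeta=Th$. Let $\mathbf 1_\psi$ be the indicator in the definition of $\psi$. Conditionally on $u$,

$$\mathbb Eg=PT^*\big[\mathbf 1_\psi\,(\zeta+\omega^2\bar\zeta+|\zeta|^2/\bar a)\big].$$

We test this against a unit vector of $V$. The set $E=\{|\zeta|\ge\delta^{1/2}\}$ has measure at most $C\delta$, and it contains $\{|a|>2/\epsilon\}$. By Lemma 1(a,b), dropping the indicator from the first two terms costs at most $C\tau^{1/2}\|h\|$.

Where $\mathbf 1_\psi=1$, the ratio $|\zeta|/|a|$ is at most $\delta^{1/2}/\tau$ off $E$, and at most $3/(\epsilon\tau)$ on $E$. By Lemma 1(b), the third term contributes at most $C\delta^{1/4}\|h\|/(\epsilon\tau)$.

Both errors are $O(\epsilon^2\|h\|)$. With $\theta=\langle h,\hat u\rangle$, Lemma 1(c) now gives

$$\mathbb Eg=h+\bar\theta\hat u+O(\epsilon^2\|h\|+\rho).$$

Since $x,u\in\Sigma$, we have $|\operatorname{Im}\theta|\le C\delta\|h\|$. Also, $(I-\frac12\hat u\hat u^*)(h+\bar\theta\hat u)=h-\mathrm i(\operatorname{Im}\theta)\hat u$. So the vector passed to $W$ has mean $x+O(\epsilon^2\|h\|+\rho)$.

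For $v\in V$ and a part of dose $t$, the same splitting gives

$$\operatorname{Var}\langle g,v\rangle=\frac1t\int|\psi\,Tx|^2|Tv|^2d\nu\le\frac{\|v\|^2}t\Big(1+\frac{C\delta^{1/2}}{\epsilon^2\tau^2}\Big)\le\frac{1+\epsilon}t\|v\|^2 .$$

The maps $I-\frac12\hat u\hat u^*$, $W$ and $\Pi$ are nonexpansive, and $\Pi x=x$. By (18) and Minkowski's inequality, the root mean square errors $r_j$ of the iterates satisfy

$$r_{j+1}\le\sqrt{(1+\epsilon)NR_*/t}+C\epsilon^2r_j+C\rho .$$

After $\lceil1/\epsilon\rceil$ updates with $t=\epsilon^2N$, the error is at most $C\sqrt{R_*}/\epsilon$. The last update, with $t=(1-3\epsilon)N$, reduces it to $(1+C\epsilon)\sqrt{R_*}+C\rho$.

The output is bounded, so the exceptional events contribute $o(R_*)$. The algorithm uses polylogarithmically many fast transforms and pointwise operations on arrays of size $O(n)$, and one eigenproblem of polylogarithmic size. This proves (ii). ∎
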